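# Learning Contractive Mean-Field Games without Slowing the Population: A Threshold at Discount Factor One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary entropy-regularized mean-field games in which the learner controls the policy but not the speed at which the population responds. In each round the population takes a step of a given size $\beta$, and the learner sees an approximate Q-function of its current policy. Single-loop fictitious play solves contractive games from this feedback once $\beta$ is tuned to be small. We show that for fixed $\beta$ the worst-case complexity changes at the discount factor $\gamma=1/2$. If $\gamma\le 1/2$, a coordinate method approximates the equilibrium in a number of rounds nearly linear in the number $n$ of states. With two actions it works under the usual contraction condition, and with $k$ actions under a condition stronger by a factor $k-1$. If $\gamma>1/2$, every randomized learner needs $\exp(n^{1/6})$ rounds to reach constant accuracy. This holds for every fixed $\beta$, for an arbitrarily small contraction modulus, and for any inverse-polynomial evaluation error.

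## 1 Introduction

A stationary mean-field game (MFG) couples a Markov decision process (MDP) with the state distribution of a large population. The standard sufficient condition for learning its equilibrium is contraction. If the map that computes a best response and then advances the population is a contraction, iterating it finds the equilibrium (Guo et al., 2019). Each iteration requires the solution of an MDP.

Xie et al. (2020) removed this inner loop. Their fictitious play evaluates the current policy, improves it once, and moves the population by
$$\mu_{t+1}=(1-\beta)\mu_t+\beta\,\Gamma_2(\pi_{t+1},\mu_t),\tag{1}$$
where $\Gamma_2$ is one step of the population dynamics. The policy player never uses the model, and learns about the population only through Q-functions. The guarantee takes $\beta$ of order $T^{-4/5}$ for a run of $T$ rounds, so the population is almost frozen while the policy catches up.

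In a simulation, $\beta$ is a tuning parameter. When a policy is deployed in a real population, $\beta$ is the fraction of agents who move in a round, and the learner has to accept it. One might hope to compensate on the policy side, with smaller steps, averaging, momentum or deliberate exploration. This leads to the following question:

> *If the speed of the population is given, can some rule for updating the policy still learn a contractive MFG efficiently from policy evaluations?*

The answer depends on whether $\gamma/(1-\gamma)$ exceeds one. A policy that forgoes a gain $e$ per step at some state undervalues the actions leading there by as much as $\gamma e/(1-\gamma)$. When $\gamma\le1/2$, this distortion cannot reverse the largest visible improvement. When $\gamma>1/2$ it can, and a population that follows the policy can recreate the distortion after every update.

**Our Contributions.** First, for $\gamma\le1/2$ we give an algorithm that works at every population speed (Theorem 1). Second, for $\gamma>1/2$ and every fixed speed we prove an unconditional lower bound of $\exp(n^{1/6})$ rounds against all randomized learners (Theorem 2). The hard games have a unique equilibrium and an arbitrarily small contraction modulus. They satisfy the assumptions of Xie et al. (2020) with polynomial constants, so they become easy again once the population is slowed by a polynomial factor. The same threshold holds when each policy is evaluated at its own stationary population (Corollary 1).

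**Related Works.** Contraction conditions for regularized MFGs are studied by Cui and Koeppl (2021) and Anahtarci et al. (2023). Two-timescale methods appear in Angiuli et al. (2022) and Zaman et al. (2023), and online value-based methods in Zhang et al. (2024). Aydın and Başar (2026) show that slow-fast updates do not relax the convergence conditions obtainable from Lipschitz coefficients alone. These results concern particular iterations.

The closest positive result is due to Yardim et al. (2023), who also forbid the learner to manipulate the population. They prove linear convergence of policy mirror ascent when the regularization is strong enough to make their own update a contraction. Zeng et al. (2025) analyze an actor-critic method with a fast population under a herding condition. Our results show that best-response contraction alone cannot support polynomial guarantees from policy evaluations when $\gamma>1/2$.

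On the negative side, Yardim et al. (2024) prove PPAD-completeness for general Lipschitz MFGs, without contraction. Huang et al. (2024) prove an exponential query lower bound for mean-field control. We borrow from these works the device of letting the population record the policy. Our source of hardness is the lower bound for Brouwer fixed points of Hirsch et al. (1989), in the randomized form of Babichenko (2016). Fixed points of $\ell_p$-contractions need only polynomially many queries when the map itself can be evaluated (Haslebacher et al., 2025), so the difficulty here comes from the feedback. We know of no earlier lower bound for contractive MFGs in this feedback model.

**Notations.** We write $\Delta(\mathcal X)$ for the distributions on $\mathcal X$, $\mathbb H$ for Shannon entropy and $D_{\rm KL}$ for relative entropy. Let $[m]=\{1,\dots,m\}$ and $x^\pm=\max\{\pm x,0\}$. The projection of $x$ onto $[a,b]$, applied coordinatewise, is $[x]_a^b$.

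## 2 Background and Preliminaries

We use the model of Xie et al. (2020) on a finite state space.

### 2.1 Mean-Field Games

There are $n$ states $\mathcal S$ and $k\ge2$ actions $\mathcal A=[k]$. The reward $r(s,a,\mu)\in[0,1]$ and the transition law $\mathrm P(\cdot|s,a,\mu)$ depend continuously on the population $\mu\in\Delta(\mathcal S)$. We identify a population with its mean embedding under a strictly positive definite kernel $\kappa$ with $\kappa(s,s)\le1$. Thus
$$\|v\|_{\mathcal H}^2=\sum_{s,s'}\kappa(s,s')v(s)v(s'),$$
and any two populations are at distance at most $2$. Under a policy $\pi:\mathcal S\to\Delta(\mathcal A)$, one step of the population is
$$\Gamma_2(\pi,\mu)=\sum_{s,a}\mu(s)\pi(a|s)\mathrm P(\cdot|s,a,\mu).$$

### 2.2 Entropy Regularization

Fix $\gamma\in(0,1)$ and $\lambda\in(0,1]$. The regularized value functions of $\pi$ at a fixed population $\mu$ solve
$$Q^\pi_\mu(s,a)=r(s,a,\mu)+\gamma\sum_{s'}\mathrm P(s'|s,a,\mu)V^\pi_\mu(s'),\qquad V^\pi_\mu(s)=\langle\pi(\cdot|s),Q^\pi_\mu(s,\cdot)\rangle+\lambda\mathbb H(\pi(\cdot|s)).$$
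Let $Q^*_\mu$ and $V^*_\mu$ be their maxima over $\pi$. The optimal policy is $\Gamma_1(\mu)(a|s)\propto\exp(Q^*_\mu(s,a)/\lambda)$ (Geist et al., 2019).

A Nash equilibrium (NE) is a pair with $\pi^*=\Gamma_1(\mu^*)$ and $\mu^*=\Gamma_2(\pi^*,\mu^*)$. One exists by Brouwer's theorem. Fix an initial law $\nu_0$, and let $\rho^*$ be the normalized discounted visitation distribution of $\pi^*$ at $\mu^*$, started from $\nu_0$. Then $\rho^*\ge(1-\gamma)\nu_0$. Policies are compared in the distance
$$D(\pi,\pi')=\sum_s\rho^*(s)\,\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1.\tag{2}$$

### 2.3 Learning at a Given Population Speed

In the games considered below, $\Gamma_2(\pi,\cdot)$ is a contraction, and we denote its fixed point by $\mu_\pi$. Fix $\beta\in(0,1]$ and $\varepsilon>0$. Initially $\pi_0$ is uniform and $\mu_0=\mu_{\pi_0}$. Round $t=0,\dots,T-1$ has three steps:

1. The learner receives $\widehat Q_t$ with $\|\widehat Q_t-Q^{\pi_t}_{\mu_t}\|_\infty\le\varepsilon$. The error is otherwise arbitrary.
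2. The learner chooses any policy $\pi_{t+1}$.
3. The population moves by (1).

The learner then outputs a policy $\widehat\pi$. It may use randomness, its whole history and unlimited computation. It knows the numerical parameters of the problem, but not $r$, $\mathrm P$ or $\kappa$. The fictitious play of Xie et al. (2020) is one such learner.

## 3 A Coordinate Algorithm for MFG

Algorithm 1 changes the policy at one state at a time, and only when the evaluation proves that some action is played too often.

> **Algorithm 1** (Certified Coordinate Updates)
>
> Input: a step $\xi>0$ and a waiting time $N$. Start from the uniform policy $\pi$ and repeat:
>
> 1. Play $\pi$ for $N$ population steps, and let $\widehat Q$ be the next evaluation.
> 2. Compute
> $$F(a|s)\propto e^{\widehat Q(s,a)/\lambda},\qquad E=\xi+\max_sD_{\rm KL}(\pi(\cdot|s)\|F(\cdot|s)),\qquad U=\frac{e^EF}{1+(e^E-1)F}.\tag{3}$$
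> 3. If $\pi(a|s)\le U(a|s)+\xi$ for all $(s,a)$, output $\pi$.
> 4. Otherwise pick a violating pair $(s,a)$. Subtract $\xi$ from $\pi(a|s)$ and add $\xi/(k-1)$ to each other action at $s$.

**Policy Evaluation.** Waiting brings the population close to $\mu_\pi$. When $\gamma\le1/2$, the array $U$ is then an entrywise upper bound on the unknown best response $\Gamma_1(\mu_\pi)$ (Lemma 1).

**Policy Improvement.** Each update brings $\pi$ closer to its current best response. The best response also moves, but by less. Since $D$ is a weighted $\ell_1$ distance, the total residual decreases whichever state is updated. The same accounting is used for push methods for PageRank (Andersen et al., 2006).

## 4 Main Results

The first two assumptions are those of Xie et al. (2020), whose contraction condition is $d_1d_2+d_3<1$. All inequalities are required for all policies and populations.

**Assumption 1.** $D(\Gamma_1(\mu),\Gamma_1(\mu'))\le d_1\|\mu-\mu'\|_{\mathcal H}$.

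**Assumption 2.** $\|\Gamma_2(\pi,\mu)-\Gamma_2(\pi',\mu)\|_{\mathcal H}\le d_2D(\pi,\pi')$ and $\|\Gamma_2(\pi,\mu)-\Gamma_2(\pi,\mu')\|_{\mathcal H}\le d_3\|\mu-\mu'\|_{\mathcal H}$.

The third takes the place of their conditions on visitation distributions. Its Lipschitz part holds whenever $r$ and $\mathrm P$ are Lipschitz in $\mu$.

**Assumption 3.** $\nu_{\min}:=\min_s\nu_0(s)>0$, and $\|Q^\pi_\mu-Q^\pi_{\mu'}\|_\infty\le L\|\mu-\mu'\|_{\mathcal H}$ for some $L\ge1$.

Our upper bound is proved in Appendix B.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $\gamma\le1/2$, and $\bar d:=1-(k-1)d_1d_2-d_3>0$. For $\beta\in(0,1]$ and $\delta\in(0,1)$, set*
$$B=2+2\log k+\frac2\lambda,\qquad \xi=\frac{\bar d^{\,2}\delta^2}{64k^2B},\qquad N=\Big\lceil\frac1{\beta\bar d}\log\frac{16L}{\lambda\xi}\Big\rceil .$$
*If $\varepsilon\le\lambda\xi/8$, then Algorithm 1 outputs $\widehat\pi$ with $D(\widehat\pi,\pi^*)\le\delta$ after*
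$$O\Big(\frac{k^3B}{\beta\,\nu_{\min}\,\bar d^{\,4}\,\delta^2}\log\frac{L}{\lambda\xi}\Big)\quad\text{rounds.}$$

The restriction on $\gamma$ cannot be relaxed for any algorithm. The following theorem is proved in Appendix C.

**Theorem 2.** *Fix $\gamma\in(1/2,1)$, $\beta\in(0,1]$, $k\ge2$, $\zeta\in(0,1/2)$ and $p\ge1$. There is a constant $C$ such that, for infinitely many $n$, some family of $n$-state games with common $\lambda$ and $\nu_0$ has the following properties.*

*(a) Each game has a unique NE and satisfies Assumptions 1–3 with*
$$(k-1)d_1d_2+d_3\le2\zeta,\qquad\nu_{\min}\ge\frac1{2n},\qquad\frac1\lambda\le C\log^2n,\qquad d_1,d_2,L\le n^C.$$

*(b) For every learner that uses at most $\exp(n^{1/6})$ rounds, there are a game in the family and an evaluation rule with error at most $n^{-p}$ such that*
$$\mathbb P\Big(D(\widehat\pi,\pi^*)\ge\frac{1-\gamma}4\Big)\ge0.9 .$$

The tolerance in Theorem 1 does not depend on $L$. Hence, for $\gamma\le1/2$ and large $n$, all games obeying the bounds in (a) are learned to any constant accuracy in $n\operatorname{polylog}n$ rounds, from evaluations with error $n^{-p}$. For every $k$ and $\beta$, the complexity of this class therefore jumps exactly at $\gamma=1/2$.

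The hard games also satisfy the remaining assumptions of Xie et al. (2020) with polynomial constants (Appendix C.3). The bounds in the proofs of their Theorem 1 and Corollary 1 give the averaged policy an error of
$$\operatorname{poly}(n)\,\widetilde O(T^{-1/5})+O\big(\sqrt{n\varepsilon/\lambda}\big)$$
when the population step is of order $T^{-4/5}$. For $p\ge2$, the same games are thus solved in polynomially many rounds, from equally accurate evaluations, by a learner that may slow the population.

Theorem 2 is a statement about evaluation feedback. It does not cover methods that observe transitions and solve the current MDP off-policy. It does remain true if the learner also sees $\mu_t$ up to $\ell_1$ error $n^{-p}$.

### 4.1 Evaluation at the Stationary Population

The exact form of policy mirror ascent (Yardim et al., 2023) evaluates each policy at the population that this policy induces. The threshold is the same for that feedback, as we prove in Appendix D.

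**Corollary 1.** *Suppose that a query $\pi$ returns $Q^\pi_{\mu_\pi}$ up to error $\varepsilon$. Under the hypotheses of Theorem 1, $O(k^3B/(\nu_{\min}\bar d^{\,3}\delta^2))$ queries suffice. For $\gamma>1/2$, Theorem 2 holds with $\exp(n^{1/7})$ queries in place of $\exp(n^{1/6})$ rounds.*

## 5 Conclusion

Above discount factor one half, no rule for updating the policy can replace the small population step in single-loop fictitious play. At or below one half, sufficiently contractive games can be learned at any population speed.

For two actions our upper bound covers the whole range $d_1d_2+d_3<1$. For $k\ge3$ and $\gamma\le1/2$, we do not know whether the factor $k-1$ can be removed. It is also open whether the lower bound holds with Lipschitz constants independent of $n$.

# Appendices

## A Technical Lemmas

The first lemma rests on the standard Bellman residual bound.

**Lemma 1.** *Let $\gamma\le1/2$ and $\|\widehat Q-Q^\pi_\mu\|_\infty\le\lambda\xi/4$. With $F,E,U$ as in (3), we have $e^{-E}F\le\Gamma_1(\mu)\le U$ entrywise.*

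*Proof.* Let $F_0(a|s)\propto\exp(Q^\pi_\mu(s,a)/\lambda)$ and $E_0=\max_sD_{\rm KL}(\pi(\cdot|s)\|F_0(\cdot|s))$. Since $|\log F-\log F_0|\le\xi/2$, we have $E_0\le E-\xi/2$. The soft Bellman optimality operator $\mathcal T$ is a $\gamma$-contraction, and
$$\mathcal TV^\pi_\mu(s)=\lambda\log\sum_ae^{Q^\pi_\mu(s,a)/\lambda}=V^\pi_\mu(s)+\lambda D_{\rm KL}(\pi(\cdot|s)\|F_0(\cdot|s)).$$
Therefore $0\le V^*_\mu-V^\pi_\mu\le\lambda E_0/(1-\gamma)$, and
$$0\le Q^*_\mu-Q^\pi_\mu\le\frac{\gamma}{1-\gamma}\lambda E_0\le\lambda E_0 .$$
All entries of $(Q^*_\mu-\widehat Q)/\lambda$ thus lie in an interval of length $E_0+\xi/2\le E$. Passing from $F$ to $\Gamma_1(\mu)$ multiplies each probability by at least $e^{-E}$, and the odds of each action by at most $e^E$. These are the two claims. ∎

**Lemma 2.** *Let $x,F\in\Delta(\mathcal A)$, $\xi>0$, $E=D_{\rm KL}(x\|F)+\xi$ and $U=e^EF/(1+(e^E-1)F)$. If $1+\log(1/F(a))\le B$ and $x(a)\le U(a)+\xi$ for all $a$, then $1-e^{-E}\le2k^2B\xi$.*

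*Proof.* The inequality $\log y\ge1-1/y$ gives $\log(1+(e^E-1)F(a))\ge(1-e^{-E})U(a)$. Also $\langle x,U\rangle\ge\|x\|_2^2-\xi\ge1/k-\xi$. Hence
$$\sum_ax(a)\log\frac{x(a)}{U(a)}=-\xi+\sum_ax(a)\log\big(1+(e^E-1)F(a)\big)\ge\frac{1-e^{-E}}k-2\xi .$$
A term on the left is positive only if $x(a)>U(a)$. In that case, since $U\ge F$,
$$x(a)\log\frac{x(a)}{U(a)}\le\big(x(a)-U(a)\big)\Big(1+\log\frac1{U(a)}\Big)\le\xi B .$$
So $1-e^{-E}\le k(kB+2)\xi\le2k^2B\xi$. ∎

The next lemma recovers the current value of a signal from repeated moving averages of it. It uses the Neumann series known in deconvolution as Van Cittert's method.

**Lemma 3.** *Fix $\beta\in(0,1]$ and $\zeta\in(0,1/2)$. There is $C'$ such that for every $\eta\in(0,1/2)$ there exist $K\le C'\log(1/\eta)$ and $w\in\mathbb R^K$ with $\|w\|_1\le\eta^{-C'}$ and the following property. Let $\alpha(t)\in[0,1]$ and bounded sequences $R_1,\dots,R_K$, indexed by the integers $t\le T$, satisfy*
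$$R_1(t)=(1-\beta)R_1(t-1)+\beta\alpha(t),\qquad R_{l+1}(t)=(1-\beta)R_{l+1}(t-1)+\beta\zeta R_l(t-1).$$
*Then $|\sum_lw_lR_l(t)-\alpha(t)|\le\eta$ for all $t$.*

*Proof.* Let $Z$ be the delay operator on bounded sequences. Put $\bar\beta=1-\beta$, $X=\beta(1-\bar\beta Z)^{-1}$ and $Y=1-X$. Then
$$R_l=(\zeta ZX)^{l-1}X\alpha,\qquad Y=\bar\beta-(\bar\beta/\zeta)(\zeta ZX).$$
Expanding $1-Y^K=\sum_{j<K}Y^jX$ in powers of $\zeta ZX$ gives $\alpha-Y^K\alpha=\sum_lw_lR_l$, with $\|w\|_1\le(2/\zeta)^K$.

As a power series, $Y(z)=\bar\beta(1-z)/(1-\bar\beta z)$. On $|z|=1$ we have $|1-\bar\beta z|^2=\beta^2+\bar\beta|1-z|^2$, so $|Y(z)|<1$. By continuity there are $r_0>1$ and $c<1$ such that $Y$ is analytic on $|z|\le r_0$ and $|Y|\le c$ on $|z|=r_0$. By Cauchy's estimate, the coefficients of $Y^K$ have absolute sum at most $c^Kr_0/(r_0-1)$. Take the least $K\ge1$ that makes this at most $\eta$. ∎

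Finally, we quote the randomized lower bound for approximate fixed points.

**Lemma 4** (Babichenko, 2016). *There are absolute constants $L_0,\epsilon_0,c_0>0$ such that the following holds for all large $m$. Suppose that a randomized algorithm queries values of $f$ and, for every $f:[0,1]^m\to[0,1]^m$ that is $L_0$-Lipschitz in $\|\cdot\|_\infty$, finds $v$ with $\|f(v)-v\|_\infty\le\epsilon_0$ with probability at least $2/3$. Then it makes at least $2^{c_0m}$ queries in the worst case.*

## B Proof of Theorem 1

Let $\Psi(\pi)=\Gamma_1(\mu_\pi)$ and $\Phi(\pi)=D(\pi,\Psi(\pi))$. Assumption 2 gives $\|\mu_\pi-\mu_{\pi'}\|_{\mathcal H}\le d_2D(\pi,\pi')/(1-d_3)$. Hence $\Psi$ is $q$-Lipschitz in $D$, where
$$q=\frac{d_1d_2}{1-d_3},\qquad1-q\ge1-(k-1)q\ge\bar d .$$
Its fixed point is $\pi^*$, so $D(\pi,\pi^*)\le\Phi(\pi)/\bar d$.

**Step 1: Accuracy of the Evaluations.** While $\pi$ is held fixed, (1) contracts the distance to $\mu_\pi$ by the factor $1-\beta(1-d_3)\le e^{-\beta\bar d}$. Thus
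$$\|\widehat Q-Q^\pi_{\mu_\pi}\|_\infty\le\varepsilon+2Le^{-\beta\bar dN}\le\lambda\xi/4 .$$
By Lemma 1, $e^{-E}F\le\Psi(\pi)\le U$.

**Step 2: Number of Updates.** Suppose that the algorithm updates $(s,a)$ and obtains $\pi'$. Write $x=\pi(\cdot|s)$ and $y=\Psi(\pi)(\cdot|s)$, and recall that $\|x-y\|_1=2\sum_{a'}(y(a')-x(a'))^+$. By Step 1, $x(a)>y(a)+\xi$. So some $a'\ne a$ has $y(a')-x(a')\ge\xi/(k-1)$. The update lowers that term of the sum by $\xi/(k-1)$ and raises no term. Consequently
$$\Phi(\pi')\le D(\pi',\Psi(\pi))+qD(\pi,\pi')\le\Phi(\pi)-2\rho^*(s)\xi\Big(\frac1{k-1}-q\Big)\le\Phi(\pi)-\frac{\nu_{\min}\xi\bar d}{k},$$
where we used $\rho^*(s)\ge\nu_{\min}/2$. Since $0\le\Phi\le2$, there are at most $2k/(\nu_{\min}\xi\bar d)$ updates. Each costs $N$ rounds, which gives the stated bound.

**Step 3: Accuracy of the Output.** We have $0\le Q^\pi_\mu\le2+\lambda\log k$, so $1+\log(1/F)\le B$. At termination, apply Lemma 2 at a state attaining the maximum in (3). It gives $1-e^{-E}\le2k^2B\xi\le1/32$, and hence $E\le4k^2B\xi=\bar d^{\,2}\delta^2/16$. By Pinsker's inequality and $\Psi(\pi)\ge e^{-E}F$, every state satisfies
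$$\|\pi(\cdot|s)-\Psi(\pi)(\cdot|s)\|_1\le\sqrt{2E}+2E\le4\sqrt E\le\bar d\delta .$$
Thus $\Phi(\pi)\le\bar d\delta$ and $D(\pi,\pi^*)\le\delta$. ∎

## C Proof of Theorem 2

In the games below, the Q-functions display a hard Brouwer problem. Only a few hidden *marked* states really have the displayed preferences. At the other decision states the best response hardly changes, because a fixed set of actions leads to marked states where the current policy is poor. The rewards make the value of the current policy nearly zero at all decision states, so policy evaluation cannot see these transitions.

**Parameters.** Since $\gamma>1/2$, we can choose $\theta\in(0,1/10]$ such that, with $\tau=1/(1+\theta)$,
$$\frac{\gamma\tau(1-4\theta)}{1-\gamma\tau}\ge1+2\theta.\tag{4}$$
This is the only use of $\gamma>1/2$. Let $m$ be large, and put
$$b=\lceil m^{9/2}\rceil,\qquad\lambda=(\log m)^{-2},\qquad\eta=m^{-14p}.$$
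Let $w$ and $\widetilde w$ be the vectors of Lemma 3 for the accuracies $\eta$ and $\theta/4$, padded with zeros to a common length $K=O(\log m)$. Then $\|w\|_1\le\operatorname{poly}(m)$ and $\|\widetilde w\|_1=O(1)$.

Finally, $M$ is a sufficiently large fixed power of $m$, chosen last. The bounds $O(\cdot)$ and $\operatorname{poly}(m)$ may depend on $\gamma,\beta,k,\zeta,p$, but not on $M$ or on the hidden data below.

**States.** Take disjoint blocks $I_0,\dots,I_m$ of $b$ decision states each, with union $I$. Add a resting state $o$, and let $J=I\cup\{o\}$. Add a *record* state $(s,a,l)$ for each $s\in J$, $a\in\mathcal A$ and $l\in[K]$. Then $n=O(m^{11/2}\log m)$, so $n\le m^6$. Let $\nu_0$ be the average of the uniform laws on $\mathcal S$ and on $I_0$.

**Hidden Data.** A game is specified by:

- an $L_0$-Lipschitz map $f$ as in Lemma 4;
- sets $\Sigma_i\subset I_i$ of $m$ marked states for $i\in[m]$, with union $\Sigma$;
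- bits $\sigma_s\in\{0,1\}$ for $s\in I_0$.

Put $\sigma_s=0$ on $I\setminus I_0$, and $\iota(a)=\mathbf 1\{a=1\}$. At $s\in I\setminus\Sigma$, call $a$ *preferred* if $\iota(a)=\sigma_s$. Define reference masses $h_s=M^{-1}$ on $\Sigma\cup\{o\}$ and $h_s=M^{-3}$ on $I\setminus\Sigma$.

**Functions of the Population.** All the following quantities are defined for every $\mu\in\Delta(\mathcal S)$. With $R_{s,a,l}=M^4\mu(s,a,l)$, let
$$x_{s,a}=\Big[\sum_lw_lR_{s,a,l}\Big]_\eta^1,\qquad \bar x_i=\frac1m\sum_{s\in\Sigma_i}x_{s,1},\qquad y_i=\frac1b\sum_{s\in I_i}\sum_l\widetilde w_lR_{s,1,l}\qquad(i\in[m]).$$
These will estimate the current policy and its averages. The displayed preferences are given by
$$v=y/\theta-\mathbf 1,\qquad g=\Big[\frac{f([v]_0^1)-v}{\epsilon_0}\Big]_{-1}^1,\qquad u_i=g_i^+-\frac2\theta g_i^- .$$
Set $u_s=u_i$ for $s\in I_i$ with $i\ge1$, and $u_s=0$ on $I_0\cup\{o\}$. Since $f$ takes values in the cube,
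$$g_i=1\Rightarrow y_i<2\theta,\qquad g_i=-1\Rightarrow y_i>\theta,\qquad\|g\|_\infty<1\Rightarrow\big\|f([v]_0^1)-[v]_0^1\big\|_\infty<\epsilon_0.\tag{5}$$

The gain forgone at the marked states of block $i$ is $e_i=u_i^+(1-\bar x_i)+u_i^-\bar x_i$. Define
$$\psi_i=\Big[\frac{e_i-1+4\theta}\theta\Big]_0^1,\qquad\chi=\Big[2-\frac2\theta\max_{s\in I}\Big(\frac{\mu(s)}{h_s}-1\Big)\Big]_0^1,\qquad\omega_i=\frac{\chi\psi_i}{\max\{1,\sum_j\psi_j\}},$$
and $\Omega=\sum_i\omega_i\in[0,1]$. Then
$$\omega_i>0\ \Rightarrow\ e_i>1-4\theta\ \text{ and }\ \mu(s)<(1+\theta)h_s\text{ for all }s\in I.\tag{6}$$

**Rewards.** Record states have reward zero. For $s\in J$,
$$r(s,a,\mu)=u_s(\iota(a)-x_{s,1})+\lambda\sum_{a'}x_{s,a'}\log x_{s,a'}-2(1-\Omega)\mathbf 1\{s\in I\setminus\Sigma,\ \iota(a)\ne\sigma_s\}.\tag{7}$$
We have $|r|\le C_0$ for a constant $C_0\ge1$. Replacing $(r,\lambda)$ by $((r+C_0)/(2C_0),\lambda/(2C_0))$ puts the rewards in $[0,1]$. It preserves the optimal policies, and transforms Q-functions by a known affine map of slope at most one. We may therefore work with (7).

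**Transitions.** An agent at $s$ playing $a$ makes one of the following mutually exclusive moves.

- *Refill.* From any state, go to each $j\in I\setminus\Sigma$ with probability $M^{-3}$, and to each $j\in\Sigma$ with probability $(M^{-1}-\tau\mu(j))^+$.
- *Stay.* If $s\in\Sigma$, stay with probability $\min\{\tau,h_s/\mu(s)\}$, read as $\tau$ when $\mu(s)=0$.
- *Jump.* If $s\in I\setminus\Sigma$ and $a$ is preferred, go to each $j\in\Sigma_i$ with probability $\tau\omega_i/m$, for every $i\in[m]$.
- *Record.* If $s\in J$, go to $(s,a,1)$ with probability $M^{-4}/\max\{\mu(s),h_s\}$. From a record $(s',a',l)$ with $l<K$, go to $(s',a',l+1)$ with probability $\zeta$.
- *Rest.* Otherwise go to $o$. This has probability at least $1-\tau-(n+1)/M\ge1/M$.

Summing the flows, $\mu^+=\Gamma_2(\pi,\mu)$ is given by
$$\begin{aligned}
\mu^+(j)&=M^{-3},&&j\in I\setminus\Sigma,\\
\mu^+(j)&=M^{-1}+M^{-3}\,\frac{\tau\omega_i}m\sum_{s\in I\setminus\Sigma}\min\Big\{\frac{\mu(s)}{h_s},2\Big\}\sum_{a:\,\iota(a)=\sigma_s}\pi(a|s),&&j\in\Sigma_i,\\
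\mu^+(s,a,1)&=M^{-4}\min\{\mu(s)/h_s,1\}\,\pi(a|s),\\
\mu^+(s,a,l+1)&=\zeta\mu(s,a,l),
\end{aligned}\tag{8}$$
with the remaining mass at $o$. The truncation at $2$ is harmless by (6).

**Step 1: The Games Are Contractive.** We use three lemmas, proved in Sections C.1–C.3.

**Lemma 5.** *Let $(\pi_t,\mu_t)$ obey (1), with any $\pi_0$ and with $\mu_0=\Gamma_2(\pi_0,\mu_0)$. At each $\mu_t$,*
$$\chi=1,\qquad|x_{s,a}-\pi_t(a|s)|\le\eta,\qquad\Big|y_i-\frac1b\sum_{s\in I_i}\pi_t(1|s)\Big|\le\frac\theta4 .$$
*Moreover, $y(\mu_t)$ is a function of $\pi_0,\dots,\pi_t$ that does not depend on the hidden data.*

**Lemma 6.** *For every $\mu$, the value $Q^*_\mu(s,a)$ depends on $a$ only through $\iota(a)$. The gap $G_s=Q^*_\mu(s,1)-Q^*_\mu(s,2)$ is zero outside $I$, equals $u_s$ on $\Sigma$, and satisfies $(2\sigma_s-1)G_s\ge\theta$ on $I\setminus\Sigma$.*

**Lemma 7.** *Let $\kappa$ be diagonal, with $\kappa(s,s)=M^{-4}$ on $\Sigma\cup\{o\}$ and $\kappa(s,s)=1$ elsewhere. Then part (a) of Theorem 2 holds.*

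**Step 2: What an Evaluation Reveals.** Given a trajectory, let $\widetilde V_t=0$ on $J$. On the records, put
$$\widetilde V_t(s,a,l)=\lambda\mathbb H\big(\pi_t(\cdot|(s,a,l))\big)+\gamma\zeta\widetilde V_t(s,a,l+1),\qquad\widetilde V_t(s,a,K+1)=0 .$$
Define
$$\begin{aligned}
\widetilde Q_t(s,a)&=u_s(\mu_t)\big(\iota(a)-\pi_t(1|s)\big)-\lambda\mathbb H(\pi_t(\cdot|s)),\qquad s\in J,\\
\widetilde Q_t((s,a,l),\cdot)&=\gamma\zeta\widetilde V_t(s,a,l+1).
\end{aligned}$$
By Lemma 5, $\widetilde Q_t$ can be computed from the past policies and one query to $f$, at the point $[v(\mu_t)]_0^1$. It does not depend on $\Sigma$ or $\sigma$. The following lemma is proved in Section C.4.

**Lemma 8.** *Suppose that the point queried in round $t$ is not an $\epsilon_0$-approximate fixed point of $f$, and that*
$$\Big|\frac1m\sum_{s\in\Sigma_i}\pi_t(1|s)-\frac1b\sum_{s\in I_i}\pi_t(1|s)\Big|\le\frac\theta8\quad\text{for all }i\in[m].\tag{9}$$
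*Then $\|\widetilde Q_t-Q^{\pi_t}_{\mu_t}\|_\infty\le n^{-p}$.*

Our evaluation rule returns $\widetilde Q_t$ whenever its error is at most $n^{-p}$, and the exact Q-function otherwise.

**Step 3: Reduction from Brouwer's Problem.** Fix a learner with $T\le\exp(n^{1/6})=e^{o(m)}$ rounds. Consider the *ideal run*, in which it always receives $\widetilde Q_t$. This run is a randomized algorithm making $T$ queries to $f$.

For some $f$, the probability that it queries an $\epsilon_0$-approximate fixed point is at most $1/20$. Otherwise $30$ independent runs would find one with probability above $2/3$ for every $f$, contrary to Lemma 4. Fix such an $f$.

Draw the sets $\Sigma_i$ and the bits $\sigma_s$ uniformly and independently. They are independent of the ideal run. By Hoeffding's (1963) inequality for sampling without replacement, (9) fails in some round with probability at most $2mTe^{-m\theta^2/32}=o(1)$. By the inequality for independent variables, the ideal output satisfies
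$$\frac1b\sum_{s\in I_0}|\widehat\pi(1|s)-\sigma_s|\ge0.4\tag{10}$$
except with probability $e^{-b/50}$.

For large $m$ these three failure probabilities sum to at most $0.1$. By averaging, some fixed $(\Sigma,\sigma)$ also has failure probability at most $0.1$. When no failure occurs, Lemma 8 and induction on $t$ show that the real run equals the ideal run, so (10) holds for the real output.

By Lemma 6, $|\pi^*(1|s)-\sigma_s|\le ke^{-\theta/\lambda}\le0.1$ on $I_0$. Since $\rho^*(s)\ge(1-\gamma)/(2b)$ there,
$$D(\widehat\pi,\pi^*)\ge\frac{1-\gamma}b\sum_{s\in I_0}|\widehat\pi(1|s)-\pi^*(1|s)|\ge0.3(1-\gamma).$$
This proves (b). The proof of Lemma 5 also shows that every $\mu_t$ is within $O(n/M)\le n^{-p}$ in $\ell_1$ of the point mass at $o$. Reporting that point mass is therefore a valid observation of the population, and it reveals nothing. ∎

### C.1 Proof of Lemma 5

By (8), $\Gamma_2$ takes values in the convex set
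$$\mathcal K=\{\mu:\ h_s\le\mu(s)\le(1+\theta/2)h_s\text{ for all }s\in I,\ \ \mu(o)\ge h_o\}.$$
Here we use $2nM^{-3}\le\theta M^{-1}/2$. Hence all $\mu_t$ lie in $\mathcal K$, where $\chi=1$ and $\mu^+(s,a,1)=M^{-4}\pi(a|s)$.

Extend the trajectory by $(\pi_t,\mu_t)=(\pi_0,\mu_0)$ for $t<0$. For each $(s,a)$, the sequences $R_{s,a,l}(\mu_t)$ satisfy the recursions of Lemma 3 with $\alpha(t)=\pi_t(a|s)$. These recursions have a unique bounded solution. It lies in $[0,1]$ and involves no hidden data. Lemma 3 gives both error bounds, and projection onto $[\eta,1]$ keeps the first error at most $\eta$. ∎

### C.2 Proof of Lemma 6

Write $V=V^*_\mu$, so that $\|V\|_\infty=O(1)$. By symmetry, records of the same level have the same value. Thus the record move contributes equally to all actions at a state. The only other dependence on the action is through (7) and the jump. This proves every claim except the last, and gives, for $s\in I\setminus\Sigma$,
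$$(2\sigma_s-1)G_s=(2\sigma_s-1)u_s+2(1-\Omega)+\gamma\tau\sum_i\omega_i\Big(\frac1m\sum_{j\in\Sigma_i}V(j)-V(o)\Big).\tag{11}$$
The first term is either $0$ or $-u_s$, so it is at least $-1$.

From a state of $J$, the refill and record moves have total probability $O(n/M)=O(\lambda)$. A soft maximum differs from a maximum by at most $\lambda\log k$. The Bellman equation at $o$ therefore reads $V(o)=\gamma V(o)+O(\lambda)$, so $V(o)=O(\lambda)$.

Suppose that $\omega_i>0$. By (6), each $j\in\Sigma_i$ has stay probability $\tau$, so
$$V(j)=u_i^+(1-x_{j,1})+u_i^-x_{j,1}+\gamma\tau V(j)+O(\lambda).$$
Averaging over $\Sigma_i$ and using (6) again, we get
$$\frac1m\sum_{j\in\Sigma_i}V(j)=\frac{e_i}{1-\gamma\tau}+O(\lambda)\ge\frac{1-4\theta}{1-\gamma\tau}-O(\lambda).$$
By (4), the right side of (11) is at least
$$-1+2(1-\Omega)+(1+2\theta)\Omega-O(\lambda)\ge2\theta-O(\lambda)\ge\theta .\qquad∎$$

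### C.3 Proof of Lemma 7

We use the norm $\|\cdot\|_*=M^4\|\cdot\|_{\mathcal H}$, which leaves $d_1d_2$ and $d_3$ unchanged. In this norm the vector $R$ is $1$-Lipschitz into $\ell_2$. The vector $(\mu(s)/h_s)_{s\in J}$ is $M^{-1}$-Lipschitz into $\ell_2$.

All the functions in the construction are built from these two vectors. From their definitions, $x,u,\omega,r$ and $\mathrm P$ are $\operatorname{poly}(m)$-Lipschitz. The Bellman equations give
$$\|Q^\pi_\mu-Q^\pi_{\mu'}\|_\infty\le\frac1{1-\gamma}\max_{s,a}\Big(|r(s,a,\mu)-r(s,a,\mu')|+O(1)\,\|\mathrm P(\cdot|s,a,\mu)-\mathrm P(\cdot|s,a,\mu')\|_1\Big).$$
So $Q^\pi_\mu$ and $Q^*_\mu$ are $\operatorname{poly}(m)$-Lipschitz too. For $u$ we need a sharper bound. By Cauchy–Schwarz each $y_i$ is $O(b^{-1/2})$-Lipschitz, and hence so is each $u_i$.

Fix any NE, and define $\rho^*$ and $D$ from it.

**The constant $d_3$.** Vary $\mu$ in (8). The Lipschitz constant receives the following contributions:

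- The states in $I\setminus\Sigma$ contribute nothing.
- The records of level at least two contribute at most $\zeta$ together.
- The records of level one contribute at most $1/M$ together.
- The marked states contribute at most $M^2\cdot M^{-3}\operatorname{poly}(m)$.
- The change at $o$ is minus the sum of the other changes, so it also contributes at most $M^2\cdot M^{-3}\operatorname{poly}(m)$.

Thus $d_3\le\zeta+\operatorname{poly}(m)/M=\zeta+o(1)$.

**The constant $d_2$.** Varying $\pi$ in the same way, and using $\rho^*(s)\ge(1-\gamma)/(2n)$, we obtain
$$\|\Gamma_2(\pi,\mu)-\Gamma_2(\pi',\mu)\|_*\le\Big(1+\frac{\operatorname{poly}(m)}M\Big)\sum_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1\le\frac{4n}{1-\gamma}D(\pi,\pi').$$

**The constant $d_1$.** We first show that marked states have little weight under $\rho^*$. By Lemma 6, $\pi^*(1|s)=e^{u_i/\lambda}/(e^{u_i/\lambda}+k-1)$ on $\Sigma_i$. Applying Lemma 5 to the constant trajectory at the NE gives
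$$e_i(\mu^*)\le k|u_i|e^{-|u_i|/\lambda}+O(\eta)\le k\lambda+O(\eta)<1-4\theta .$$
By (6), there are no jumps at $\mu^*$. The set $\Sigma$ is then entered from outside only by refills, with probability at most $m^2/M$ per step. Hence
$$\rho^*(\Sigma)\le\frac{m^2}{2n}+\frac{m^2}{(1-\gamma)M}\le\frac{m^2}n .$$

The derivative of $\Gamma_1(\mu)(\cdot|s)$ with respect to $G_s$ has $\ell_1$ norm at most $(2k/\lambda)e^{-|G_s|/\lambda}$. Treating the three cases of Lemma 6 separately, we get
$$d_1\le\frac{m^2}n\cdot\frac{O(1)}{\lambda\sqrt b}+\operatorname{poly}(m)\,e^{-\theta\log^2m}.$$
Therefore $d_1d_2=O(m^{-1/4}\log^2m)$, and $(k-1)d_1d_2+d_3\le2\zeta$ for large $m$. The map $\mu\mapsto\Gamma_2(\Gamma_1(\mu),\mu)$ is then a contraction, so the NE is unique. Returning to $\|\cdot\|_{\mathcal H}$ multiplies $d_1$ and $L$ by $M^4$ and divides $d_2$ by $M^4$. All three remain polynomial in $n$. ∎

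These estimates also verify the other assumptions of Xie et al. (2020). The kernel is bounded and universal. Every visitation distribution is at least $(1-\gamma)/(2n)$ at each state, so their $\ell_\infty$ and $\ell_2$ concentrability coefficients are $O(n)$ and $O(\sqrt n)$. The visitation distribution of $\Gamma_1(\mu)$ is $\operatorname{poly}(n)$-Lipschitz in $\mu$, because $\mathrm P$ and $\Gamma_1$ are.

### C.4 Proof of Lemma 8

By (5), some $i$ has $|g_i|=1$. Lemma 5 and (9) give $|\bar x_i-y_i|\le\eta+\theta/8+\theta/4\le\theta/2$. Using (5) again:

- If $g_i=1$, then $e_i=1-\bar x_i\ge1-3\theta$.
- If $g_i=-1$, then $e_i=(2/\theta)\bar x_i\ge1$.

In both cases $\psi_i=1$. Since $\chi=1$, we get $\Omega=1$, and the last term of (7) vanishes.

The function $x\log x$ changes by $O(\sqrt\eta)$ over any subinterval of $[0,1]$ of length $\eta$. By Lemma 5, for $s\in J$,
$$r(s,a,\mu_t)=\widetilde Q_t(s,a)+O(\sqrt\eta),\qquad\langle\pi_t(\cdot|s),\widetilde Q_t(s,\cdot)\rangle+\lambda\mathbb H(\pi_t(\cdot|s))=0 .$$
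An agent in $J$ leaves $J$ with probability at most $1/M$, and $\widetilde V_t$ is bounded and vanishes on $J$. So $\widetilde V_t$ satisfies the Bellman equation of $\pi_t$ at $\mu_t$ up to $O(\sqrt\eta+1/M)$ on $J$. On the records it satisfies that equation exactly. It follows that $\|V^{\pi_t}_{\mu_t}-\widetilde V_t\|_\infty=O(\sqrt\eta+1/M)$, and then
$$\|Q^{\pi_t}_{\mu_t}-\widetilde Q_t\|_\infty=O(\sqrt\eta+1/M)=O(m^{-7p})\le n^{-p}.\qquad∎$$

## D Proof of Corollary 1

For the upper bound, replace the waiting step of Algorithm 1 by one query. Lemma 1 and Steps 2 and 3 of Appendix B apply unchanged, and give at most $1+2k/(\nu_{\min}\xi\bar d)$ queries.

For the lower bound, take the family of Theorem 2 with $\beta=1$ and accuracy exponent $p+1$. Holding $\pi$ for $N$ rounds yields $Q^\pi_{\mu_\pi}$ up to error $n^{-p-1}+2L(2\zeta)^N$. This is at most $n^{-p}$ for some $N=O(\log n)$. A learner making $\exp(n^{1/7})$ queries can therefore be simulated in fewer than $\exp(n^{1/6})$ rounds when $n$ is large, and Theorem 2(b) applies. ∎
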